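\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\co{\mathrm{co}}
\def\eps{\varepsilon}
\def\tO{\tilde{\Omega}}
\def\hO{\hat{\Omega}}

\title{\LARGE \bf Computing nearly maximal control invariant sets of input-constrained antistable systems in randomized polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns control invariant sets of linear systems with a polytopic input constraint and no state constraint. The linear programming method of Fiacchini and Alamir has size polynomial in a horizon $N$, which may have to be exponentially long. We replace its $N$-step sets by sets whose size is polynomial in $\log N$, the dimensions, $1/\eps$ and the asymmetry of the input set. Only a factor $1-\eps$ is lost and the one-step inclusions remain exact. The construction is randomized, and its guarantees, invariance included, hold with a prescribed probability. For rational systems with all eigenvalues outside the closed unit disc, it gives a fully polynomial randomized approximation scheme for the maximal bounded control invariant set. The output is a control invariant union of nearly maximal polytopes indexed by a binary counter, and the control costs one linear program per step. On an explicit family of $n$-dimensional systems, linear input generators need order $2^{\Omega(\sqrt n)}$ to achieve any constant factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the scheme cannot be extended to state constraints or made polynomial in $\log(1/\eps)$.
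\end{abstract}

\section{Introduction}

Control invariant sets describe the states from which constraints can be respected forever, and they provide the terminal conditions of predictive control \cite{Bertsekas,BM}. The classical algorithms iterate the one-step backward operator. Their convergence and iteration counts are studied in \cite{CG,RT,DC,LO}, with constants that depend on the system. Explicit representations are an obstacle in high dimension: even verifying the control invariance of a polytope given by inequalities is coNP-complete \cite{VH}.

Fiacchini and Alamir \cite{FA,FA2} avoid explicit representations. Their main theorem gives a linear program (LP) whose feasibility implies that a seed $\Omega$ lies in its own $N$-step set. The convex hull of the first $N$ backward sets is then control invariant. Related encodings appear in \cite{ST,WO}. Anevlavis, Liu, Ozay and Tabuada \cite{ALOT} obtain implicit invariant sets in closed form by generating the input with an autonomous linear system, and in the absence of disturbances these sets approach the maximal one. Shift-invariant input bases are used in \cite{MD}. The size of these descriptions grows at least linearly with the horizon or with the order of the generator, and these quantities are not polynomially bounded in the size of the data. Inner order reduction of zonotopes \cite{YO} limits the size, but does not guarantee a nearly maximal invariant set.

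Here the dependence on the horizon is made polylogarithmic while the dependence on the dimension stays polynomial. The setting is that of \cite[Theorem 1]{FA}, with constraints on the input only. Theorem~\ref{th:chain} and Corollary~\ref{cor:LP} compress the $N$-step sets and the LP test, for arbitrary matrices $A$ and $B$, at the cost of a factor $1-\eps$. For rational systems with all eigenvalues outside the closed unit disc, Theorem~\ref{th:main} gives a $(1-\eps)$-maximal control invariant set in time polynomial in the bit size and in $1/\eps$, once the input set is centered. No seed or feasibility hypothesis is needed, and any number of modes may lie arbitrarily close to the unit circle. We know of no earlier method with such a guarantee. Theorem~\ref{th:sep} proves that the constructions of \cite[Theorem 1]{FA} and \cite{ALOT} cannot achieve it, and Theorem~\ref{th:hard} shows that two natural extensions are NP-hard. There are two costs. The guarantees hold with probability $1-p$, at a price polynomial in $\log(1/p)$, and the invariant set is a union of polytopes indexed by a counter rather than one polytope.

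Several ingredients are known. Sparsification of Minkowski sums by sampling goes back to Schechtman \cite{Sch}, whose net argument we follow. Much sharper size bounds are in \cite{JLLS,RR}, and deterministic zonotope compression in fixed dimension is used in \cite{Fu}. Lemma~\ref{lem:nik} is a discrete version of the inequalities of Borwein and Erd\'elyi for shift-invariant spaces \cite{BE}, which are used for sampling in \cite{EMM}. Merging blocks along a binary counter is due to Bentley and Saxe \cite{BS}, and a related cascade of outer approximations to K\"uhn \cite{Kuhn}. Cyclic families of sets are known as periodically invariant \cite{LK}. The contribution is to obtain exact invariance from these approximate tools, in polynomial time.

\paragraph*{Notations}
We write $\oplus$ for the Minkowski sum, $\co$ for the convex hull and $A^{-k}S$ for the preimage $\{x: A^kx\in S\}$, also when $A$ is singular. The support function of $S$ is $h_S(c)=\sup_{x\in S}c^Tx$. It is additive under $\oplus$, and inclusions of compact convex sets are equivalent to inequalities between support functions. The binary digits of an integer $k$ are $k_0,k_1,\dots$, starting from the least significant. A matrix is antistable if all its eigenvalues have modulus greater than one. The bit size of rational problem data is $L$.

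\section{Problem formulation and preliminary results}

Consider
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x\in\R^n,\quad u\in U\subseteq\R^m .
\end{equation}

\begin{assumption}\label{ass}
The set $U=\{u:Gu\le g\}$ is bounded and has the origin in its interior, and $\kappa\ge1$ is an integer with $-U\subseteq\kappa U$.
\end{assumption}

A symmetric $U$ has $\kappa=1$, and a translation always achieves $\kappa\le m$, see Remark~\ref{rem:center}.

Put $W=-BU$ and $Q(S)=A^{-1}(S\oplus W)$. A set $S$ is control invariant if $S\subseteq Q(S)$. For a convex seed $\Omega$ containing the origin, the $k$-step sets are
\[
\Omega_k=Q^k(\Omega)=A^{-k}(\Omega\oplus R_k),\qquad R_k=\bigoplus_{t=0}^{k-1}A^tW .
\]
If $\Omega\subseteq\Omega_N$, then $\Omega_\infty=\co\bigcup_{k=1}^N\Omega_k$ is control invariant \cite{FA}. By the Farkas lemma, the LP that certifies this in \cite[Theorem 1]{FA} is feasible exactly when there are matrices $K_t\in\R^{m\times n}$ with
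\begin{equation}\label{eq:FA}
K_t\Omega\subseteq U,\qquad \Big(A^N+\sum_{t=0}^{N-1}A^tBK_t\Big)\Omega\subseteq\Omega .
\end{equation}
This LP has $N$ matrix blocks, and the description of $\Omega_k$ uses $k$ copies of $U$.

\begin{remark}\label{rem:chain}
Suppose that $S_k\subseteq Q(S_{k-1})$ for $1\le k\le N$ and $S_0\subseteq S_N$. Then $\bigcup_{k=1}^NS_k$ is control invariant and, by convexity of $U$, so is its convex hull. A controller that stores $k$ needs only one of the sets at each step, so $N$ may be huge if every $S_k$ has a short description. Approximating each $\Omega_k$ separately does not give such a chain, since the effect of one input can be exponentially smaller than the approximation error.
\end{remark}

For antistable $A$, put $M=A^{-1}$ and
\[
C_k=Q^k(\{0\})=\bigoplus_{t=1}^kM^tW,\qquad C=\bigoplus_{t=1}^\infty M^tW .
\]
The following two facts are standard.

\begin{proposition}\label{prop:C}
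If $A$ is antistable, then $C$ is the maximal bounded control invariant set.
\end{proposition}

\begin{proof}
The set $C$ is compact and $Q(C)=C$. If $S\subseteq Q(S)$ is bounded, then $S\subseteq C_k\oplus M^kS\subseteq C\oplus M^kS$ for all $k$, and $M^k\to0$.
\end{proof}

\begin{lemma}[Auerbach]\label{lem:auer}
Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\end{lemma}

\section{N-step condition of polylogarithmic size}

We first approximate the sums $R_{2^j}$ by a few of their terms. These approximations are then scaled and assembled into an exact chain. No assumption on $A$ is made in this section.

\subsection{Minkowski sum and sampling}

This subsection uses only that $W\subseteq\R^n$ is nonempty, compact and convex with $-W\subseteq\kappa W$. Define
\[
\varphi_t(c)=h_W((A^T)^tc),\qquad \psi_t(c)=\max\{\varphi_t(c),\varphi_t(-c)\}.
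\]
Each $\psi_t$ is a seminorm, and $0\le\varphi_t\le\psi_t\le\kappa\varphi_t$. Time invariance prevents a term far from both ends of the horizon from dominating the sum.

\begin{lemma}\label{lem:nik}
For integers $0\le t<T$ and all $c\in\R^n$,
\[
\psi_t(c)\le\frac{n}{\min\{t+1,T-t\}}\sum_{i=0}^{T-1}\psi_i(c).
\]
\end{lemma}

\begin{proof}
Let $d=\min\{t+1,T-t\}$ and $\nu=\sum_{i<d}\psi_i$. Apply Lemma~\ref{lem:auer} to $\R^n/\ker\nu$ with the norm $\nu$, obtaining a basis $e_1,\dots,e_r$ with $r\le n$. For $i<d$ the triangle inequality gives $\psi_i\le b_i\nu$, where $b_i=\sum_l\psi_i(e_l)$. Since $\sum_{i<d}b_i=r$, some $i<d$ has $b_i\le n/d$. As $i\le t$, we may evaluate at $(A^T)^{t-i}c$, which gives
\[
\psi_t(c)\le\frac nd\sum_{l=t-i}^{t-i+d-1}\psi_l(c).
\]
All these indices lie between $0$ and $T-1$.
\end{proof}

For $j\ge1$, partition $\{0,\dots,2^j-1\}$ into $2j$ integer intervals: $\{0\}$, the intervals $[2^i,2^{i+1})$ for $0\le i\le j-2$, and the images of all these under $t\mapsto2^j-1-t$. For $j=0$ use the single interval $\{0\}$. Every point $t$ of an interval $I$ satisfies
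\begin{equation}\label{eq:I}
|I|\le\min\{t+1,2^j-t\}.
\end{equation}
From each interval draw $s$ uniform points $t_{I,1},\dots,t_{I,s}$, all independently, and set
\[
\tilde R_j=\bigoplus_I\bigoplus_{l=1}^s\frac{|I|}{s}A^{t_{I,l}}W .
\]
The distribution of the points does not involve $A$ or $W$.

\begin{proposition}\label{prop:sample}
Let $J\ge1$, $\eta,p\in(0,1)$ and
\begin{equation}\label{eq:s}
s\ge\frac{27\kappa n}{\eta^2}\Big(n\ln\frac{15\kappa n(J+1)}{\eta}+\ln\frac{2(J+1)}{p}\Big).
\end{equation}
With probability at least $1-p$,
\begin{equation}\label{eq:event}
(1-\eta)R_{2^j}\subseteq\tilde R_j\subseteq(1+\eta)R_{2^j},\qquad 0\le j\le J .
\end{equation}
\end{proposition}

\begin{proof}
Fix $j$. Let $h$ and $\tilde h$ be the support functions of $R_{2^j}$ and $\tilde R_j$, and let $\|c\|=\sum_{t<2^j}\psi_t(c)$. All three functions factor through the quotient by the kernel of $\|\cdot\|$, so we may assume that $\|\cdot\|$ is a norm. We have $\|c\|/\kappa\le h(c)\le\|c\|$.

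The variable $\tilde h(c)$ has mean $h(c)$. It is the sum of the independent terms $|I|\varphi_{t_{I,l}}(c)/s$, which lie in $[0,n\|c\|/s]$ by Lemma~\ref{lem:nik} and (\ref{eq:I}). For $\|c\|=1$, the multiplicative Chernoff bound gives
\[
\Pr\Big(|\tilde h(c)-h(c)|>\frac\eta3h(c)\Big)\le2\exp\Big(-\frac{\eta^2s}{27\kappa n}\Big).
\]
Let $\delta=\eta/(5\kappa n(J+1))$ and take a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. By (\ref{eq:s}), outside an event of probability $p/(J+1)$, we have $|\tilde h-h|\le\eta h/3$ on the net.

The function $h$ is $1$-Lipschitz. The function $\tilde h$ is sublinear and at most $(2J+1)n\|\cdot\|$, hence $(2J+1)n$-Lipschitz. Comparing a unit vector $c$ with a nearest net point yields
\begin{align*}
|\tilde h(c)-h(c)|&\le\frac\eta3h(c)+\big((2J+1)n+2\big)\delta\\
&\le\frac\eta3h(c)+\frac{3\eta}{5\kappa}\le\eta h(c).
\end{align*}
A union bound over $j$ concludes the proof.
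\end{proof}

\subsection{Exact one-step inclusions}

Given $N\ge2$ and $\eps,p\in(0,1)$, put
\[
J=\lceil\log_2N\rceil,\qquad \eta=\frac{\eps}{2(J+1)},\qquad a_j=(1-2\eta)^j,
\]
and let $s$ be the least integer satisfying (\ref{eq:s}). Longer blocks are shrunk slightly more than shorter ones:
\[
Z_j=\frac{a_j}{1+\eta}\tilde R_j\quad(0\le j\le J),\qquad Z_{J+1}=Z_J\oplus A^{2^J}Z_J .
\]
Define $P_k$ for $0\le k\le2^{J+1}$ by
\begin{equation}\label{eq:P}
P_0=\{0\},\qquad P_{2^j+r}=Z_j\oplus A^{2^j}P_r\quad(0\le r<2^j).
\end{equation}
Thus $P_k$ has one block for each nonzero digit of $k$. The compressed $k$-step set is
\[
\tO_k=A^{-k}\big((1-\eps)\Omega\oplus P_k\big).
\]

\begin{theorem}\label{th:chain}
Let Assumption~\ref{ass} hold, let $A$ and $B$ be arbitrary, and let $\Omega$ be convex with $0\in\Omega$. Every $P_k$ is a sum of at most
\[
(J+1)^2s=O\Big(\frac{\kappa nJ^4}{\eps^2}\Big(n\log\frac{2\kappa nJ}{\eps}+\log\frac1p\Big)\Big)
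\]
linear images of $U$. With probability at least $1-p$, for all $1\le k\le2^{J+1}$,
\begin{equation}\label{eq:chain}
(1-\eps)\Omega_k\subseteq\tO_k\subseteq\Omega_k,\qquad \tO_k\subseteq Q(\tO_{k-1}).
\end{equation}
In this event, if $\Omega\subseteq\Omega_N$, then $\bigcup_{k=1}^N\tO_k$ and its convex hull are control invariant, and the hull lies between $(1-\eps)\Omega_\infty$ and $\Omega_\infty$.
\end{theorem}

\begin{proof}
For $j\le J$ the block $Z_j$ has $\max\{1,2j\}s$ summands, and $Z_{J+1}$ has $4Js$. This gives the count.

Assume (\ref{eq:event}). Since $(1-\eta)/(1+\eta)\ge1-2\eta$,
\begin{equation}\label{eq:Z}
a_{j+1}R_{2^j}\subseteq Z_j\subseteq a_jR_{2^j},\qquad 0\le j\le J.
\end{equation}
We have $a_{J+1}\ge1-\eps$ and $R_{2^j+r}=R_{2^j}\oplus A^{2^j}R_r$. Induction along (\ref{eq:P}) therefore gives
\begin{equation}\label{eq:PR}
(1-\eps)R_k\subseteq P_k\subseteq R_k,
\end{equation}
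and the first part of (\ref{eq:chain}) follows.

For $j<J$, the two sides of (\ref{eq:Z}) give
\[
Z_{j+1}\subseteq a_{j+1}\big(R_{2^j}\oplus A^{2^j}R_{2^j}\big)\subseteq Z_j\oplus A^{2^j}Z_j .
\]
For $j=J$ the outer inclusion holds by definition. We claim that
\begin{equation}\label{eq:carry}
P_k\subseteq P_{k-1}\oplus A^{k-1}W .
\end{equation}
For $k=1$ this is $Z_0\subseteq W$. For $k\ge2$ write $k=2^j+r$ with $1\le r\le2^j$. Then $P_k\subseteq Z_j\oplus A^{2^j}P_r$, by (\ref{eq:P}) if $r<2^j$ and by the preceding inclusion if $r=2^j$. The induction hypothesis for $r$ yields
\[
P_k\subseteq Z_j\oplus A^{2^j}P_{r-1}\oplus A^{k-1}W=P_{k-1}\oplus A^{k-1}W .
\]

If $x\in\tO_k$, then (\ref{eq:carry}) provides $u\in U$ with $A^{k-1}(Ax+Bu)\in(1-\eps)\Omega\oplus P_{k-1}$. This is the second part of (\ref{eq:chain}). Finally, $\Omega\subseteq\Omega_N$ implies $\tO_0=(1-\eps)\Omega\subseteq(1-\eps)\Omega_N\subseteq\tO_N$, and Remark~\ref{rem:chain} applies.
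\end{proof}

\subsection{The compressed LP problem}

The test (\ref{eq:FA}) can be compressed too. Write $P_N=\bigoplus_iw_iA^{t_i}W$ and look for matrices $K_i$ with
\begin{equation}\label{eq:LP}
K_i\Omega\subseteq U,\qquad \Big(A^N+\frac1{1-\eps}\sum_iw_iA^{t_i}BK_i\Big)\Omega\subseteq\Omega .
\end{equation}
For a polytope $\Omega$ given by inequalities, the Farkas lemma turns this into an LP with at most $(J+1)^2s$ matrix blocks.

\begin{corollary}\label{cor:LP}
Let Assumption~\ref{ass} hold and let $\Omega$ be a polytope with the origin in its interior. Choose $s$ by (\ref{eq:s}) with $n^2$ and $p/2$ in place of $n$ and $p$. With probability at least $1-p$, the inclusions (\ref{eq:chain}) hold, feasibility of (\ref{eq:FA}) implies feasibility of (\ref{eq:LP}), and feasibility of (\ref{eq:LP}) implies that $\bigcup_{k=1}^N\tO_k$ and its convex hull are control invariant.
\end{corollary}

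\begin{proof}
The set $\mathcal K=\{K:K\Omega\subseteq U\}$ is compact and convex, and $-\mathcal K\subseteq\kappa\mathcal K$. Apply Proposition~\ref{prop:sample}, with the same sample, both to $(A,W)$ and to left multiplication by $A$ on $\R^{n\times n}$ with the set $B\mathcal K$. Both conclusions hold with probability at least $1-p$. The second gives, as in (\ref{eq:PR}),
\[
(1-\eps)\bigoplus_{t<N}A^tB\mathcal K\subseteq\bigoplus_iw_iA^{t_i}B\mathcal K .
\]
Hence (\ref{eq:FA}) implies (\ref{eq:LP}). If (\ref{eq:LP}) holds and $x=(1-\eps)y$ with $y\in\Omega$, then $A^Nx+\sum_iw_iA^{t_i}BK_iy\in(1-\eps)\Omega$. So $\tO_0\subseteq\tO_N$, and Remark~\ref{rem:chain} applies.
\end{proof}

\section{Nearly maximal invariant set\\ and state constraints}

\subsection{Invariant set for antistable $A$}

The seed $\Omega=\{0\}$ satisfies the $N$-step condition for every $N$, and an exponentially large $N$ is now affordable. However, the exact entries of $A^N$ then have exponentially many digits. We round them and absorb the error in an additional summand.

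\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $A,B,G,g$ be rational with $A$ antistable, and let $\eps,p\in(0,1)$. A randomized algorithm, running in time polynomial in $L$, $\kappa$, $1/\eps$ and $\log(1/p)$, returns rational linear inequalities in $x$, auxiliary real variables and $J$ binary variables, with the following property. For $0\le k<N=2^J$, let $\Gamma_k$ be the set of feasible $x$ when the binary variables are the digits of $k$. With probability at least $1-p$, for all $k$,
\begin{equation}\label{eq:main}
(1-\eps)C\subseteq\Gamma_k\subseteq C,\qquad \Gamma_k\subseteq Q\big(\Gamma_{(k-1)\bmod N}\big).
\end{equation}
In this event the feasible set $\bigcup_k\Gamma_k$ and its convex hull are control invariant.
\end{theorem}

\begin{proof}
Take a rational $\eps'\in[\eps/6,\eps/3]$ with numerator one. The controllable subspace has a rational basis and contains $C$, so we may assume that $(A,B)$ is controllable. Norms in this proof are Euclidean.

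\emph{Horizon.} The solution $V$ of $V-M^TVM=I$ is rational of polynomial bit size, and $V\succeq I$. With $\mu=1+\operatorname{tr}V$ we have $M^TVM\preceq(1-1/\mu)V$, so
\[
\|M^t\|^2\le\mu(1-1/\mu)^t .
\]
We can therefore compute $1\le\beta\le2^{\mathrm{poly}(L)}$ bounding all $\|M^t\|$ and the norms of the points of $C$. The rational matrix $[MB\ \cdots\ M^nB]$ has full row rank, so we can also compute $r\ge2^{-\mathrm{poly}(L)}$ such that $C_n$ contains the ball of radius $r$ about the origin. Choose $J\ge1$, polynomial in $L$ and $\log(1/\eps)$, so that the bound above gives $\beta\|M^N\|\le\eps'r$. Then $M^NC\subseteq\eps'C$. Since $C=C_N\oplus M^NC$, we obtain $(1-\eps')C\subseteq C_N$.

\emph{Cyclic family.} Apply Theorem~\ref{th:chain} with $\Omega=\{0\}$ and accuracy $\eps'$, and assume (\ref{eq:event}). Put $F_k=\tO_{N+k}$ for $0\le k<N$. Then
\[
(1-\eps')^2C\subseteq(1-\eps')C_N\subseteq F_k .
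\]
If $A^Nx\in Z_J$, then $A^{2N}x\in A^NZ_J\subseteq Z_{J+1}$. Hence $F_0\subseteq\tO_{2N}\subseteq Q(F_{N-1})$, and $F_k\subseteq Q(F_{k-1})$ holds with indices modulo $N$.

Let $Y_j=M^{2^j}Z_j\subseteq C$ and $M_j=M^{2^j}$. By (\ref{eq:P}),
\[
F_k=M^kY_J\oplus\bigoplus_{j<J,\ k_j=1}M^{k\bmod2^j}Y_j .
\]
Equivalently, $F_k$ is the set of points $y_0$ obtained from $y_J\in Y_J$ and $z_j\in Y_j$ through
\begin{equation}\label{eq:horner}
y_j=\begin{cases}y_{j+1}&\text{if }k_j=0,\\ z_j+M_jy_{j+1}&\text{if }k_j=1,\end{cases}\qquad 0\le j<J.
\end{equation}

\emph{Rounding.} Each $Y_j$ is a sum of polynomially many sets $wM^tW$ with $1\le t\le N$, whose weights total at most $N$. Replace all these powers of $M$ by rational approximations, so that each $M_j$ changes by at most $\xi\le1$ in norm and each $Y_j$ by at most $\xi$ in Hausdorff distance. Let $\hat F_k$ be given by (\ref{eq:horner}) with the rounded data. The set $F_k$ has at most $J+1$ terms, each a product of at most $J+1$ factors bounded by $\beta$. Its Hausdorff distance from $\hat F_k$ is thus at most
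\[
\zeta=(J+1)^2(\beta+1)^J\xi .
\]
Choose $\xi$, with $\log(1/\xi)$ polynomial, so that
\begin{equation}\label{eq:zeta}
(1+\beta)\zeta\le\eps'r/(n+1).
\end{equation}
Repeated squaring computes each power with at most $2J$ multiplications. Each multiplies an error smaller than one by at most $2\beta+1$, so polynomial working precision suffices.

\emph{Absorbing the error.} Let
\[
D=\frac{C_0\oplus\dots\oplus C_n}{n+1},\qquad \Gamma_k=(1-\eps')\hat F_k\oplus\eps'D .
\]
The operator $Q$ commutes with convex Minkowski combinations, so $Q(D)=D\oplus C_{n+1}/(n+1)$. On unit vectors, (\ref{eq:zeta}) gives
\begin{align*}
h_{Q(\Gamma_{k-1})}&\ge(1-\eps')\big(h_{Q(F_{k-1})}-\beta\zeta\big)+\eps'h_D+\frac{\eps'r}{n+1}\\
&\ge(1-\eps')\big(h_{\hat F_k}-(1+\beta)\zeta\big)+\eps'h_D+\frac{\eps'r}{n+1}\\
&\ge h_{\Gamma_k}.
\end{align*}
This proves the cyclic inclusions. The union of the $\Gamma_k$ is bounded and control invariant, so it lies in $C$ by Proposition~\ref{prop:C}. Moreover $\eps'h_D\ge\eps'r/(n+1)\ge\zeta$ on unit vectors, whence
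\[
h_{\Gamma_k}\ge(1-\eps')h_{F_k}\ge(1-\eps')^3h_C\ge(1-\eps)h_C .
\]

\emph{Encoding.} With the rounded data, every solution of (\ref{eq:horner}) has $\|y_j\|\le(J+1)(\beta+1)^{J+1}$. For $\Lambda=3(J+1)(\beta+1)^{J+2}$, the recursion is therefore equivalent to
\begin{gather*}
\|y_j-y_{j+1}\|_\infty\le\Lambda k_j,\\
\|y_j-z_j-M_jy_{j+1}\|_\infty\le\Lambda(1-k_j).
\end{gather*}
The remaining conditions are memberships in sums of polynomially many rational linear images of $U$.
\end{proof}

No integer program has to be solved to use this set. A state in $(1-\eps)C$ belongs to every $\Gamma_k$, so the counter can start at any value. At each step the controller decreases $k$ modulo $N$ and finds $u\in U$ with $Ax+Bu\in\Gamma_k$. This is an LP of polynomial size, and (\ref{eq:main}) makes it feasible forever.

\begin{remark}\label{rem:center}
For any full-dimensional polytope $U$, the centroid $u_0$ satisfies the classical inclusion $-(U-u_0)\subseteq m(U-u_0)$. A rational point with this property is found from the linear inequalities
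\[
h_U(-G_i^T)+G_iu_0\le m(g_i-G_iu_0),
\]
where $G_i$ are the rows of $G$. Moving the origin to $u_0$ and $x_0=(I-A)^{-1}Bu_0$ gives $\kappa=m$. Theorem~\ref{th:main} then yields $x_0+(1-\eps)(C-x_0)\subseteq\Gamma_k\subseteq C$ in time polynomial in $L$, $1/\eps$ and $\log(1/p)$ alone.
\end{remark}

\subsection{State constraints and high accuracy}

For a polytope $X$, let $C_X$ be its maximal control invariant subset. The next result applies even if the approximating set is not required to be invariant. Encoding assignments by cycles of prime length is a standard device, see \cite{BP}.

\begin{theorem}\label{th:hard}
Restrict to rational systems with $A$ antistable and $U$ the unit box. Suppose that a randomized algorithm returns, with probability at least $2/3$, a rational polyhedron whose projection $S$ satisfies either of the following:
\begin{itemize}
\item[(i)] $\gamma C_X\subseteq S\subseteq C_X$, for a fixed $\gamma\in(0,1)$ and any given symmetric polytope $X$, in time polynomial in $L$;
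\item[(ii)] $(1-\eps)C\subseteq S\subseteq C$, in time polynomial in $L$ and $\log(1/\eps)$.
\end{itemize}
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Consider equations $\sigma_i\sigma_j\sigma_l=b$ in variables $\sigma_i=\pm1$, with $b=\pm1$. H\aa stad \cite{Has} proved that, for every $\eta>0$, it is NP-hard to distinguish instances where some assignment satisfies a fraction $1-\eta$ of the equations from those where none satisfies more than $1/2+\eta$. Let $v(\sigma)$ be the average of $b\sigma_i\sigma_j\sigma_l$ over the equations. In the first case $\max v\ge1-2\eta$. In the second $|v|\le2\eta$, because $v$ is odd.

Let $p_i$ be the $i$-th prime and $T$ the product of these primes over the variables. Set $\sigma_i(t)=1$ if $p_i$ divides $t$, and $\sigma_i(t)=-1$ otherwise. By the Chinese remainder theorem, every assignment occurs among any $T$ consecutive times. Store one period of $b\sigma_i(t)\sigma_j(t)\sigma_l(t)$ in a cyclic register of length $p_ip_jp_l$, for each equation. This produces in polynomial time a permutation matrix $\Pi$, a sign vector $\bar x$ and a vector $c$ with
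\[
\|c\|_1=1,\qquad c^T\Pi^t\bar x=v(\sigma(t)).
\]
For a fixed rational $\eta$, the number $\delta=\eta/T$ has polynomial bit size.

(i) We may assume $\gamma$ rational. Take $\eta<\gamma/8$, $A=(1+\delta)\Pi$, $B=\delta I$ and
\[
X=\{x:\|x\|_\infty\le1,\ |c^Tx|\le2\eta\}.
\]
In the second case, the admissible feedback $u=-\Pi x$ gives $x^+=\Pi x$, so $\bar x\in C_X$. In the first case, suppose that $\gamma\bar x\in C_X$. An admissible trajectory in $X$ satisfies $\|x^+-\Pi x\|_\infty\le2\delta$, hence $\|x(t)-\gamma\Pi^t\bar x\|_\infty\le2\eta$ for $t<T$. It follows that $\gamma(1-2\eta)\le4\eta$, a contradiction. The LP test $\gamma\bar x\in S$ thus separates the two cases.

(ii) Take $\eta=1/8$. Append a register of length one and modify $c$ so that $c^T\Pi^t\bar x=f(t)=2\eta-v(\sigma(t))$. For $A=(1+\delta)\Pi^{-1}$ and $B=\bar x$,
\[
h_C(c)=\sum_{t\ge1}(1+\delta)^{-t}|f(t)|\le2/\delta .
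\]
The same sum without absolute values is the computable number $\Sigma=c^T(A-I)^{-1}\bar x$. In the second case $h_C(c)=\Sigma$. In the first case some $1\le t\le T$ has $f(t)\le-1/2$ and $(1+\delta)^{-t}\ge1/2$, so $h_C(c)\ge\Sigma+1/2$. For $\eps=\delta/8$, the LP test $h_S(c)>\Sigma$ separates the cases.
\end{proof}

\section{Example: a high dimensional system}

We compare Theorem~\ref{th:main} analytically with the earlier constructions. Let $n=2d$, identify $\R^n$ with $\mathbb C^d$, and consider
\begin{equation}\label{eq:ex}
z_j^+=\frac{e^{-\mathrm i\omega_j}}{1-\delta}(z_j-\delta u),\qquad 1\le j\le d,\quad u\in[-1,1],
\end{equation}
with $\omega_j=2\arctan8^{-j}$ and $\delta=2^{-10d}$. The system is rational, controllable and antistable, with $\kappa=1$ and $L=O(n^2)$. Theorem~\ref{th:main} treats it in time polynomial in $n$.

Say that an input sequence has order at most $q$ if its shifts span a space of dimension at most $q$. Let $\mathcal L_q$ be the closed convex hull of the states from which an admissible input of order at most $q$ produces a bounded trajectory.

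If (\ref{eq:FA}) holds for any bounded seed, then $\Omega_\infty\subseteq\mathcal L_{(n+1)N}$. Indeed, from $\Omega_k$ one applies $k\le N$ inputs and then repeats the linear $N$-step policy. The resulting sequence satisfies the recurrence with polynomial $\lambda^k\chi(\lambda^N)$, where $\chi$ is the characteristic polynomial of the closed-loop matrix in (\ref{eq:FA}). Likewise, the sets of \cite[Theorem 3.1]{ALOT} with a generator of dimension $q$ lie in $\mathcal L_{n+q}$, also after a linear prefeedback.

\begin{theorem}\label{th:sep}
For system (\ref{eq:ex}) and $\gamma\in(0,1]$, the inclusion $\gamma C\subseteq\mathcal L_q$ implies $q\ge2^{\gamma\sqrt d/8-2}$.
\end{theorem}

\begin{proof}
The tools are Riesz products and Bernstein's inequality, both classical. Let $\tau$ have the law $\Pr(\tau=t)=\delta(1-\delta)^t$, $t\ge0$. An admissible input $(u_t)$ gives a bounded trajectory exactly from the state $z_j=\E[u_\tau e^{\mathrm i\omega_j\tau}]$. At that state,
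\[
\ell(z):=\sum_j\operatorname{Re}z_j=\E\Big[u_\tau\sum_j\cos\omega_j\tau\Big].
\]
Put $e_a(t)=e^{\mathrm i(a^T\omega)t}$. Since $1.9\cdot8^{-j}\le\omega_j\le2\cdot8^{-j}$, every nonzero $a\in\{-2,\dots,2\}^d$ has $8^{-d}\le|a^T\omega|\le1$. Therefore
\begin{equation}\label{eq:orth}
|\E e_a(\tau)|=\frac{\delta}{|1-(1-\delta)e^{\mathrm ia^T\omega}|}\le4\delta\,8^d\le32^{-d}.
\end{equation}

First take $u_t=e^{-1/2}\operatorname{Im}\prod_j(1+\mathrm i\,d^{-1/2}\cos\omega_jt)$, which is admissible. Expand the product times $\sum_j\cos\omega_jt$ in the functions $e_a$. The constant term is $\mathrm i\sqrt d/2$, and the moduli of the coefficients total at most $d2^d$. By (\ref{eq:orth}),
\begin{equation}\label{eq:big}
\max_C\ell\ge e^{-1/2}\big(\sqrt d/2-d\,16^{-d}\big)\ge\sqrt d/4 .
\end{equation}

Now let $u$ be admissible of order at most $q$. Lemma~\ref{lem:auer}, applied to the span of its shifts in the supremum norm, gives
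\[
u_{t+t'}=\sum_{l=1}^qf_l(t)g_l(t'),\qquad |f_l|,|g_l|\le1 .
\]
Write $\tau=\tau_1+\tau_2$, where $\tau_1,\tau_2$ are independent with generating function $(\delta/(1-(1-\delta)y))^{1/2}$. By (\ref{eq:orth}), the Gram matrix of the variables $e_a(\tau_1)$, $a\in\{-1,0,1\}^d$, has unit diagonal and other entries of modulus at most $32^{-d/2}\le3^{-d}$. Its norm is at most $2$, so $\sum_a|\E[f(\tau_1)e_a(\tau_1)]|^2\le2$ whenever $|f|\le1$. For $\hat u(a)=\E[u_\tau e_a(\tau)]$, independence and the Cauchy--Schwarz inequality then give
\[
\sum_{a\in\{-1,0,1\}^d}|\hat u(a)|\le2q .
\]

Consider the real polynomial
\[
\pi(\rho)=\E\Big[u_\tau\prod_j(1+\rho\cos\omega_j\tau)\Big]=\sum_a(\rho/2)^{\|a\|_1}\hat u(a).
\]
On $[-1,1]$ the product is nonnegative, so (\ref{eq:orth}) gives $|\pi|\le1+2^d32^{-d}\le17/16$. Deleting the terms of degree above $b=\lceil\log_2(2q)\rceil$ changes $\pi$ there by at most $2q\,2^{-b-1}\le1/2$. The remaining polynomial has degree at most $b$ and modulus at most $2$ on $[-1,1]$. Bernstein's inequality yields
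\[
\ell(z)=\pi'(0)\le2b\le2\log_2(4q).
\]
This bound extends to $\mathcal L_q$. With (\ref{eq:big}), it gives $\gamma\sqrt d/4\le2\log_2(4q)$.
\end{proof}

\section{Conclusions}

For input-constrained linear systems, the $N$-step method can be run with descriptions of size polylogarithmic in $N$ and with exact one-step inclusions. For rational antistable systems this gives a nearly maximal control invariant set in randomized polynomial time, which linear input generators cannot achieve. The exponents have not been optimized and no numerical performance is claimed. We have not determined whether the probability of error can be removed, or whether a single invariant polytope with a lifted description of polynomial size always exists.

\end{document}
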